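# TRUE CONCAVITY CONSTRAINTS CAN AMPLIFY THE BIAS OF KERNEL REGRESSION: SHARP EXPONENTS FOR THREE OR MORE PREDICTORS

Claude

*Autonomous unpublished manuscript*

*Abstract:* A kernel regression estimate can be made to obey shape constraints by moving the weights on the responses as little as possible. We determine how much accuracy this can cost when concavity is imposed in each of $r\ge3$ predictors and the constraints are true. We consider the Nadaraya-Watson estimator with a smooth design density, a twice continuously differentiable regression function, and sub-Gaussian errors. The bandwidth is $h\asymp n^{-a}$ with $0<a<1/(r+8)$, which covers the choice of Du, Parmeter, and Racine (2013). The unconstrained estimator then has interior uniform error $O_p(h^2)$. When the weights minimize an $l_q$ distance, the worst-case exponent of $h$ falls from $2$ to exactly $4q/(2q+r)$. This exponent is approached by fixed models whose constraints hold strictly off one hyperplane. The $l_2$ distance and the power divergences give the exponent $8/(r+4)$, while the $l_\infty$ distance retains $2$. The same exponents govern $L^q$ projection of the estimate onto the constraint set, for all $0<a<1/(r+4)$.

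*Key words and phrases:* Coordinate-wise concavity, data tilting, lower bound, multivariate kernel estimation, uniform convergence.

## 1. Introduction

Shape constraints are usually imposed on a nonparametric estimate in the expectation that a true constraint does no harm. For uniform error, this expectation has good support. Multivariate isotonic projection on a grid never increases the largest error on that grid (Westling, van der Laan, and Carone (2020)). Convex envelopes and related order-preserving corrections retain the uniform rate of the initial estimator (Aguilera, Forzani, and Morin (2010); Chen et al. (2021)). With one predictor, least squares splines under convexity and higher-order constraints are stable in the supremum norm (Wang and Shen (2012); Lebair and Shen (2018)).

Less is known when several second-order constraints are imposed together by minimizing a distance. Du, Parmeter, and Racine (2013), hereafter DPR, extended the reweighting method of Hall and Huang (2001) to multiple predictors and multiple constraints. One of their two main illustrations is coordinate-wise monotonicity and concavity. Their Theorem 2 states that the constrained and unconstrained estimators eventually coincide if the constraints hold strictly. If the constraints bind on an interior hyperplane, and a nondegeneracy condition holds there, it bounds the uniform difference by $O_p(h^{(r+5)/2})$ for second-order constraints, where $h$ is the bandwidth and $r$ the number of predictors. This is negligible beside the bias, which is of order $h^2$. DPR leave the role of the distance between weight vectors as a question for further study.

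In this paper, we find the best uniform-error exponent that is available for coordinate-wise concavity without a nondegeneracy condition, and we show how it depends on the distance. We work with the Nadaraya-Watson estimator, a smooth design density, a $C^2$ regression function, sub-Gaussian errors, $r\ge3$, and $h\asymp n^{-a}$ with $0<a<1/(r+8)$. For the $l_2$ distance of DPR, the interior uniform error is $O_p(h^{8/(r+4)})$. The exponent cannot be improved, even if the constraints hold strictly off a hyperplane. With four predictors, imposing true constraints can thus turn an error of order $h^2$ into one of order nearly $h$. We obtain the exact exponent for every $l_q$ distance and every $L^s$ loss with $s>q$. Among these distances, only $l_\infty$ preserves the uniform rate. The loss is not peculiar to reweighting, since it also occurs when the estimate is projected onto the constraint set in the manner of Mammen et al. (2001).

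The closest negative result that we know is that of Oswald (2008). He showed that $L^2$ projections onto multivariate linear splines are not bounded in the supremum norm uniformly over triangulations. His example varies the spline space, whereas we fix the constraints and the regression function and identify a polynomial loss. Our construction starts from a function that is affine in one variable on one side of the diagonal and in a second variable on the other side. Diagonal traces of separately convex functions were studied by Tartar (1993) and Kurka and Pokorný (2014), and the same pattern of affine directions underlies the analysis of the AND function by Braverman et al. (2013). What we add is a use of the remaining predictors that forces every nearly minimal correction to grow along the diagonal.

Section 2 defines the estimator. Section 3 states the upper and lower bounds and outlines the mechanism. Section 4 treats power divergences and projections, and Section 5 discusses the scope of the results. All proofs are in the Supplementary Material, which follows the references.

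## 2. The Constrained Estimator

### 2.1. The model and the constraints

We observe $Y_i=g(\mathbf X_i)+\varepsilon_i$, $i=1,\dots,n$, where $\mathbf X_i$ has density $f$ on a box $\mathcal I\subset\mathbb R^r$. A box is a product of nondegenerate compact intervals. Constraints are imposed on a box $\mathcal J$ in the interior of $\mathcal I$. To exclude boundary effects, errors are measured on a box $\mathcal J_0$ in the interior of $\mathcal J$. We write $\|\cdot\|_{s,A}$ for the norm of $L^s(A)$.

With $K_h(\mathbf x)=h^{-r}K(\mathbf x/h)$, the reweighted Nadaraya-Watson estimator is
$$\hat g(\mathbf x|p)=\frac{\sum_{i=1}^np_iK_h(\mathbf x-\mathbf X_i)Y_i}{\hat f(\mathbf x)},\qquad \hat f(\mathbf x)=\frac1n\sum_{i=1}^nK_h(\mathbf x-\mathbf X_i).$$
The weights $p_i=1/n$ give the unconstrained estimator $\tilde g$. The constraints on a function $m$ are
$$\partial_j^2m\le0,\qquad j=1,\dots,r.\tag{2.1}$$
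All of our results also hold if the constraints $\partial_jm\ge0$, $j=1,\dots,r$, are added to (2.1). We treat the two cases together.

### 2.2. Distances between weights

For $1\le q<\infty$, let
$$D_q(p)=\Big(\frac1n\sum_{i=1}^n|np_i-1|^q\Big)^{1/q},\qquad D_\infty(p)=\max_i|np_i-1|.$$
Let $\hat p$ minimize $D_q(p)$ subject to $\sum_ip_i=1$ and to $\hat g(\cdot|p)$ satisfying the constraints at every point of $\mathcal J$. Write $\hat g_q=\hat g(\cdot|\hat p)$. If there are several minimizers, any measurable choice may be used. The case $q=2$ is program (3.2) of DPR.

## 3. Theoretical Properties of the Estimator

The rates are expressed through
$$\theta(q,s)=\frac{2+r/s}{2+r/q},\qquad 1\le q\le s\le\infty .$$
We put $L_n=(\log n)^{1/2}$ if $q=1$, and $L_n=1$ otherwise.

**Assumption A1.**

(i) *The $\mathbf X_i$ are independent, and $f\in C^3(\mathcal I)$ is positive. The $\varepsilon_i$ are independent and identically distributed, sub-Gaussian with mean zero and positive variance, and independent of the $\mathbf X_i$.*

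(ii) *$K(\mathbf u)=\prod_jK_0(u_j)$, where $K_0$ is a symmetric density supported in $[-1,1]$ whose second derivative is Hölder continuous on $\mathbb R$.*

(iii) *$g\in C^2(\mathcal I)$ satisfies the constraints on $\mathcal I$.*

(iv) *$h\asymp n^{-a}$ for some $0<a<1/(r+8)$.*

For second-order constraints DPR take $a=1/(3r+4)$, which satisfies A1(iv) whenever $r\ge3$. Under A1 the bias dominates the stochastic error, and $\|\tilde g-g\|_{\infty,\mathcal J}=O_p(h^2)$.

### 3.1. An upper bound

The proof of our first theorem is in Section S1.

**Theorem 1.** *Suppose that Assumption A1 holds and $1\le q\le\infty$. Then $\hat p$ exists with probability tending to one, and*

(i) $\|\hat g_q-g\|_{q,\mathcal J}=O_p(L_nh^2)$;

(ii) $\|\hat g_q-g\|_{s,\mathcal J_0}=O_p\{(L_nh^2)^{\theta(q,s)}\}$ *for $q\le s\le\infty$.*

Part (i) says that little is lost in the norm that matches the distance. In particular, $\hat g_\infty$ has uniform error $O_p(h^2)$. Part (ii) follows from (i) by interpolation. It allows essentially the whole $L^q$ error to be gathered into one spike, as narrow as the curvature of $g$ permits. Since the initial error is spread over the whole domain, one might expect this bound to be far from sharp.

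### 3.2. A matching lower bound

Our main result is that such a spike occurs. Its proof is in Section S2.

**Theorem 2.** *Let $r\ge3$, $1\le q<\infty$, and $\eta>0$. Fix the three boxes, and a kernel, error distribution, and bandwidth sequence as in Assumption A1. There exist a positive density $f\in C^\infty(\mathcal I)$ and a function $g$ satisfying A1(iii), neither depending on $n$, with the following properties.*

(i) *Every constraint holds strictly for $g$ outside one hyperplane $\{x_3=\text{constant}\}$.*

(ii) *For each $s\in(q,\infty]$,*
$$P\big\{\|\hat g_q-g\|_{s,\mathcal J_0}\ge h^{2\theta(q,s)+\eta}\big\}\to1 .$$

(iii) $\|\hat g_q-\tilde g\|_{q,\mathcal J}=o_p(h^2)$.

Theorems 1 and 2 identify $2\theta(q,s)$ as the exact worst-case exponent of $h$. Table 1 gives some values for uniform error. Since $\tilde g-g=O_p(h^2)$, the same exponents apply to $\hat g_q-\tilde g$ when $s>q$. Our example does not satisfy the nondegeneracy condition in Theorem 2(ii) of DPR, so it does not contradict that statement. It shows that without the condition, the exponent $(r+5)/2$ must be replaced by $8/(r+4)$.

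Table 1. The worst-case exponent of $h$ in the interior uniform error.

| | $r=3$ | $r=4$ | $r=5$ | general $r\ge3$ |
|---|---|---|---|---|
| $l_1$ distance | $4/5$ | $2/3$ | $4/7$ | $4/(r+2)$ |
| $l_2$ distance | $8/7$ | $1$ | $8/9$ | $8/(r+4)$ |
| unconstrained | $2$ | $2$ | $2$ | $2$ |

By part (iii), the integrated squared errors of $\hat g_2$ and $\tilde g$ in the example differ by $o_p(h^4)$, so a comparison of these errors would not reveal the loss. For the $l_1$ distance even the $L^2$ error is affected, with exponent $(r+4)/(r+2)$ in place of $2$.

### 3.3. How the constraints amplify the bias

We outline the mechanism informally. Change signs, so that the constraints require convexity, and write $\mathbf x=(x,y,\mathbf z)$. In a sector of the plane $\mathbf z=\mathbf 0$, our $g$ is affine in $x$ where $x>y$ and affine in $y$ where $y>x$. The error $u$ of any constrained fit is therefore convex along the two segments that leave $(t,t,\mathbf 0)$ in the positive $x$ and $y$ directions. If these segments have length $\xi t$ and $u$ vanishes at their far ends, then
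$$\frac{d}{dt}u(t,t,\mathbf 0)\le-\frac{2}{\xi t}\,u(t,t,\mathbf 0).$$
A positive error at $t$ of order one must then grow like $t^{-2/\xi}$ as $t$ decreases. The design bias of $\tilde g$ supplies the initial error.

The fit could escape by raising $u$ at the far ends of the segments. There, however, $g$ is nearly affine in $\mathbf z$, so $u$ would have to rise on a set of substantial volume. Near the diagonal $g$ is curved in $\mathbf z$, and the growth can be confined to a thin layer. An $l_q$ distance with finite $q$ prefers the thin layer.

## 4. Two Extensions

The proofs for this section are in Section S3.

### 4.1. Power divergences

Hall and Huang (2001) use probability weights and the divergences of Cressie and Read (1984). Each of these can be written as $\sum_i\phi(np_i)$. Here $\phi$ is convex and lower semicontinuous on $[0,\infty)$ and twice continuously differentiable near $1$, with $\phi(1)=\phi'(1)=0<\phi''(1)$. For any such $\phi$, let $\hat g_\phi$ be the estimator that minimizes this sum over feasible probability vectors.

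**Theorem 3.** *Under Assumption A1, Theorem 1(ii) holds for $\hat g_\phi$ with $q=2$ and $L_n=(\log n)^{1/2}$. If $r\ge3$, then Theorem 2(i)–(ii) holds for $\hat g_\phi$ with $q=2$.*

### 4.2. Projection of the fitted function

Consider the functions that are continuous on the interior of $\mathcal J$ and concave in each variable, and also nondecreasing in each variable if monotonicity is imposed. For a continuous $m$, let $\Pi_qm$ be any such function whose $L^q(\mathcal J)$ distance from $m$ is at most twice the infimum. Exact projections are included.

**Theorem 4.** *Let $1\le q<s\le\infty$.*

(i) *If $g$ satisfies A1(iii) and $\|m-g\|_{\infty,\mathcal J}\le\Delta\le1$, then $\|\Pi_qm-g\|_{s,\mathcal J_0}\le C\Delta^{\theta(q,s)}$, where $C$ does not depend on $m$ or $\Delta$.*

(ii) *If $r\ge3$ and $\eta>0$, there exist $g$ satisfying A1(iii) and $b\in C^\infty(\mathcal I)$ such that, for all small $\Delta>0$,*
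$$\|\Pi_q(g+\Delta b)-g\|_{s,\mathcal J_0}\ge\Delta^{\theta(q,s)+\eta}.$$

(iii) *Relax A1(iv) to $0<a<1/(r+4)$. Then Theorem 1(ii) with $L_n=1$ holds for $\Pi_q\tilde g$, and so does Theorem 2 when $r\ge3$.*

Parts (i) and (ii) involve no kernel and no sampling, so the exponent is a property of the constraint set. In part (iii), let $a$ approach the usual value $1/(r+4)$. The exponent of $1/n$ in the uniform rate of $\tilde g$ then approaches $2/(r+4)$, while the worst-case exponent for its least squares projection approaches $8/(r+4)^2$.

## 5. Discussion

Under coordinate-wise concavity in three or more predictors, the distance used to select the weights determines the worst-case uniform rate. If uniform accuracy matters, Theorem 1 supports the $l_\infty$ distance, which leads to a linear program in $p$.

The lower bound is asymptotic, and we have not tracked its constants. It uses the design bias of the Nadaraya-Watson estimator, so it does not cover local linear smoothing. Nor does it cover bandwidths smaller than those stated, global concavity, or constraints imposed only on a coarse grid. The upper bound holds for every $r$, but our construction needs a third predictor, and we leave the exact exponent for $r=2$ open.

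# Supplementary Material

Throughout the proofs we replace $Y_i$ by $-Y_i$. The constraints become $m^{\mathcal D}\ge0$, where $m^{\mathcal D}$ has entries $\partial_j^2m$, together with $-\partial_jm$ if monotonicity is imposed. A function is *separately convex* if it is continuous and convex in each variable. We write $\operatorname{av}_Q$ for the average over $Q$. The positive constants $c$ and $C$ may change from line to line.

## S1. Proof of Theorem 1

The first lemma is the separately convex form of a standard estimate for convex functions.

**Lemma S1.1.** (i) *If $v$ is separately convex on a box $Q\subset\mathbb R^k$, then its value at the center is at most $\operatorname{av}_Qv$. Moreover $|v|\le2^{2k+1}\operatorname{av}_Q|v|$ on the concentric box $Q/2$ with half the side lengths.*

(ii) *Let the box $\mathcal J''$ lie in the interior of the box $\mathcal J'$. Suppose that $u+\Gamma|\mathbf x|^2$ is separately convex on that interior and $\|u\|_{q,\mathcal J'}\le\Delta\le1$. Then $\|u\|_{s,\mathcal J''}\le C\Delta^{\theta(q,s)}$ for $q\le s\le\infty$, where $C$ does not depend on $u$ or $\Delta$.*

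**Proof.** (i) The first claim is Jensen's inequality, applied in one variable at a time. Let $A=\operatorname{av}_Q|v|$. Applying the first claim to translates of $Q/2$ gives $v\le2^kA$ on $Q/2$. A nonnegative concave function on an interval is at most twice its mean. Applying this in each variable gives, on $Q/2$,
$$2^kA-v\le2^k\operatorname{av}_{Q/2}(2^kA-v)\le2^{2k+1}A .$$

(ii) We may assume $q<\infty$. For $\mathbf x\in\mathcal J''$, apply (i) to $u+\Gamma|\cdot-\mathbf x|^2$ on the cube with center $\mathbf x$ and side $\ell=c\Delta^{1/(2+r/q)}$. This gives
$$|u(\mathbf x)|\le C(\Delta\ell^{-r/q}+\ell^2)\le C\Delta^{\theta(q,\infty)}.$$
Now use $\|u\|_s\le\|u\|_q^{q/s}\|u\|_\infty^{1-q/s}$. ∎

The population version of the smoother is
$$Tm(\mathbf x)=\int m(\mathbf x+h\mathbf u)W(\mathbf x,\mathbf u)\,d\mathbf u,\qquad W(\mathbf x,\mathbf u)=\frac{K(\mathbf u)f(\mathbf x+h\mathbf u)}{(K_h*f)(\mathbf x)} .$$
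Let $\mu_2=\int u^2K_0(u)\,du$.

**Lemma S1.2.** *The following hold uniformly on $\mathcal J$ and over bounded sets of $m\in C^2(\mathcal I)$.*

(i) *$Tm-m=O(h^2)$. If $m(\mathbf x)=x_j$, then $Tm-m=\mu_2h^2\partial_j\log f+O(h^3)$.*

(ii) *$\partial_j^kTm=T\partial_j^km+O(h^2)$ for $k=1,2$. The remainder vanishes at $\mathbf x$ if $\partial_jf=0$ on $\mathbf x+[-2h,2h]^r$.*

**Proof.** Part (i) follows from Taylor's formula and the symmetry of $K$. For (ii), differentiate under the integral. The remainder consists of multiples of
$$\int m_1(\mathbf x+h\mathbf u)\,\partial_{x_j}^lW(\mathbf x,\mathbf u)\,d\mathbf u,\qquad l\in\{1,2\},\quad m_1\in\{m,\partial_jm\}.$$
These vanish under the stated condition on $f$. In general, $f\in C^3$ gives $|\partial_{x_j}^lW|\le ChK(\mathbf u)$. Since $\int\partial_{x_j}^lW\,d\mathbf u=0$, we may replace $m_1(\mathbf x+h\mathbf u)$ by $m_1(\mathbf x+h\mathbf u)-m_1(\mathbf x)$, which is $O(h)$. ∎

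We also need the usual uniform bound for kernel averages, which is valid for $0<a<1/(r+4)$. Put
$$\omega_n=\{\log n/(nh^{r+4})\}^{1/2}.$$
Let $Z_i$ be a function of $(\mathbf X_i,\varepsilon_i)$, possibly depending on $n$, with $|Z_i|\le C(1+|\varepsilon_i|)^C$ and $E(Z_i|\mathbf X_i)=m(\mathbf X_i)$. Then, for $k=0,1,2$,
$$\Big\|\partial_j^k\Big\{\frac{\sum_iK_h(\cdot-\mathbf X_i)Z_i}{n\hat f}-Tm\Big\}\Big\|_{\infty,\mathcal J}=O_p(h^{2-k}\omega_n).\tag{S1.1}$$
To verify this, truncate at $|\varepsilon_i|\le\log n$. With probability tending to one this changes no observation, and it changes expectations by less than any negative power of $n$. The summands $h^k\partial_j^kK_h(\mathbf x-\mathbf X_i)Z_i$ then have variance $O(h^{-r})$ and are bounded by $Ch^{-r}(\log n)^C$. By Bernstein's inequality, their centered average is $O_p(h^2\omega_n)$ uniformly on any grid of polynomial size. Hölder continuity extends this bound to $\mathcal J$. The expectations of the summands are bounded, the same statements hold with $Z_i=1$, and $K_h*f\ge c$. The quotient rule now gives (S1.1).

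The next lemma turns a deterministic correction into a bound for the optimal weights.

**Lemma S1.3.** *Assume A1. Let $\tau_n\to0$ and $\tau_n/\omega_n\to\infty$. Suppose that nonrandom continuous functions $w_n$ satisfy*
$$\|w_n\|_{\infty,\mathcal I}\to0,\qquad\|w_n\|_{q,\mathcal I}\le\tau_n,\qquad\{T(g+w_n)\}^{\mathcal D}\ge-\tau_n\ \text{ on }\mathcal J .$$
*Then $\hat p$ exists with probability tending to one. Both $\|\hat g_q-\tilde g\|_{q,\mathcal J}$ and $\|\hat g_q-Tg\|_{q,\mathcal J}$ are $O_p(L_n\tau_n)$.*

**Proof.** Let $\rho(\mathbf x)=\sum_j(x_j-C)^2$, with $C$ so large that $\rho^{\mathcal D}\ge2$ on $\mathcal I$. By Lemma S1.2, $(T\rho)^{\mathcal D}\ge1$ for large $n$. Hence $\bar w=w_n+2\tau_n\rho$ satisfies $\{T(g+\bar w)\}^{\mathcal D}\ge\tau_n$.

Let $\mu(\mathbf x)=E|g(\mathbf x)+\varepsilon_1|$. Then $\mu\ge\max(|g|,E|\varepsilon_1|-|g|)\ge E|\varepsilon_1|/2>0$. Define
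$$\pi_i=1+\operatorname{sgn}(Y_i)\frac{\bar w(\mathbf X_i)}{\mu(\mathbf X_i)},\qquad p_i=\frac{\pi_i}{\sum_l\pi_l}.\tag{S1.2}$$
Markov's inequality, or a direct bound if $q=\infty$, gives $D_q(\pi/n)=O_p(\tau_n)$. Thus $n^{-1}\sum_l\pi_l=1+O_p(\tau_n)$ and $D_q(p)=O_p(\tau_n)$.

Since $E(\pi_iY_i|\mathbf X_i)=(g+\bar w)(\mathbf X_i)$, (S1.1) gives $\hat g^{\mathcal D}(\cdot|\pi/n)\ge\tau_n-O_p(\omega_n)$. Positive rescaling preserves the constraints, so $p$ is feasible with probability tending to one. The feasible set is closed. Hence $\hat p$ exists, and $D_q(\hat p)=O_p(\tau_n)$.

Let $q'$ be conjugate to $q$. For $1<q<\infty$, Hölder's inequality bounds $\hat f(\mathbf x)|\hat g_q(\mathbf x)-\tilde g(\mathbf x)|$ by
$$\Big\{\frac1n\sum_iK_h(\mathbf x-\mathbf X_i)|n\hat p_i-1|^q\Big\}^{1/q}\Big\{\frac1n\sum_iK_h(\mathbf x-\mathbf X_i)|Y_i|^{q'}\Big\}^{1/q'}.\tag{S1.3}$$
The first factor has $L^q$ norm at most $D_q(\hat p)$. The second factor and $1/\hat f$ are uniformly $O_p(1)$, by the bounds used for (S1.1). For $q=1$, replace the second factor by $\max_i|Y_i|=O_p(L_n)$. For $q=\infty$, replace the first by $D_\infty(\hat p)$. Finally, $\|\tilde g-Tg\|_{\infty,\mathcal J}=O_p(h^2\omega_n)$. ∎

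**Proof of Theorem 1.** By Lemma S1.2, $(Tg)^{\mathcal D}\ge-Ch^2$ and $Tg-g=O(h^2)$. Assumption A1(iv) gives $\omega_n=o(h^2)$. Lemma S1.3 with $w_n=0$ and $\tau_n=Ch^2$ proves existence and (i). Since $g\in C^2$, the function $\hat g_q-g+\Gamma|\mathbf x|^2$ is separately convex for a fixed $\Gamma$. Lemma S1.1(ii) then gives (ii). ∎

## S2. Proof of Theorem 2

We construct a model in which $Tg$ can be corrected at an $L^q$ cost much smaller than $h^2$. We then show that every correction of such low cost has a spike.

### S2.1. Parameters

Choose $\beta>2$ and $\gamma\in(2/q,r/q)$, which is possible because $r\ge3$. Put
$$\kappa=\beta+\gamma,\qquad\nu=\frac{r/q-\gamma}{\kappa}.$$
Next choose $\xi>S>2/\gamma$ and an even integer $M>2r/\nu$. Put
$$\alpha=\frac2\xi<\gamma,\qquad\theta_*=1-\frac{\alpha(\nu-2r/M)}{r/q-\alpha}.$$
As $\xi\downarrow2/\gamma$ and $M\to\infty$, we have $\theta_*\to\beta/(\beta+\gamma)$. As $\beta\downarrow2$ and $\gamma\uparrow r/q$, this limit tends to $\theta(q,\infty)$, and $\nu\to0$. We can therefore fix the parameters so that
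$$\theta_*<\theta(q,\infty)+\frac{\eta}{r+2},\qquad a(r+8+4\nu)<1.\tag{S2.1}$$

After translating and dilating the predictors, we may assume that $\mathcal J_1=[-3-6\xi,\,3+6\xi]^r$ lies in the interior of $\mathcal J_0$. This changes the bandwidth and the norms by constant factors, which are immaterial because $\eta$ is arbitrary.

### S2.2. A separately convex function of three variables

For $x,y>0$, write $t=\min(x,y)$ and $d=|x-y|$. For real $k$, let
$$P_k(x,y)=t^k+\tfrac k2\,t^{k-1}d .$$
On $\{x\ge y\}$,
$$\partial_x^2P_k=0,\qquad\partial_x\partial_yP_k=\tfrac12k(k-1)t^{k-2},\qquad\partial_y^2P_k=\tfrac12k(k-1)(k-2)\,d\,t^{k-3}.\tag{S2.2}$$
On the diagonal, both first derivatives equal $kt^{k-1}/2$. By symmetry, $P_k$ is $C^2$ on the open quadrant.

**Lemma S2.1.** *There is a separately convex $F\in C^2(\mathbb R^3)$, symmetric in its first two arguments and even in the third, with the following properties.*

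(a) *There is $c_0>0$ such that, on the set $\{x,y>0,\ d\le2\xi t,\ |\zeta|\le c_0t\}$, we have $F(x,y,\zeta)=P_\beta(x,y)$ whenever $\zeta=0$ or $d\ge St$.*

(b) *$\partial_y^2F>0$ whenever $x>y>0$. There is an open interval $U\subset(0,S)$ such that $\partial_x^2F\ge c|\zeta|^\kappa$ on each compact subset of $\{y>0,\ x/y-1\in U\}$, with $c$ depending on the subset.*

(c) *For $\zeta\ne0$,*
$$0\le F(x,y,\zeta)-F(x,y,0)\le C|\zeta|^\kappa(|x|+|y|+|\zeta|)^{-\gamma}.$$

**Proof.** Convolve $u\mapsto(1-\gamma u/2)_+$ with a smooth symmetric density of sufficiently small support. The result $\psi$ is smooth, nonnegative, and convex. It equals $1-\gamma u/2$ near $0$, vanishes on $[S,\infty)$, and has $\psi''>0$ on an open interval $U\subset(0,S)$. Let
$$V(x,y)=t^{-\gamma}\psi(d/t).$$
Near the diagonal $V=P_{-\gamma}$, so $V$ is $C^2$ on the open quadrant. On $\{x\ge y\}$,
$$\partial_x^2V=t^{-\gamma-2}\psi''(d/t)\ge0,\qquad|\partial_y^2V|\le C\,d\,t^{-\gamma-3}.\tag{S2.3}$$
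The last bound follows from (S2.2) near the diagonal. Elsewhere it follows from homogeneity and the vanishing of $V$ for $d\ge St$.

Put
$$N=(|x|^\kappa+|y|^\kappa+|\zeta|^\kappa)^{1/\kappa},\qquad\lambda=\frac{x+y}{N}.$$
On the sector $\{x,y>0,\ d\le2\xi t,\ \zeta=0\}$, the minimum of $\lambda$ exceeds $1$. Choose $1<\lambda_1<\lambda_2<\lambda_3$ below this minimum. If $\lambda\ge\lambda_1$, then
$$\min(x,y)\ge(\lambda_1-1)N>0.\tag{S2.4}$$
Let $\chi$ be smooth, equal to $0$ on $(-\infty,\lambda_1]$ and to $1$ on $[\lambda_2,\infty)$. Define $F(0,0,0)=0$ and
$$F=\chi(\lambda)\{P_\beta+c_1|\zeta|^\kappa V\}+C_1R,\qquad R=(\lambda_3N-x-y)_+^\beta,$$
where the first term is zero when $\lambda\le\lambda_1$. The function $R$ is convex. Since $\kappa>\beta>2$, $F$ is $C^2$ off the origin. It is positively homogeneous of degree $\beta>2$, so it is also $C^2$ at the origin. We check separate convexity in three regions.

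*The region $\lambda\ge\lambda_2$.* Here $\chi=1$, and $|\zeta|\le Ct$ by (S2.4). By symmetry, take $x\ge y$. For small $c_1>0$, (S2.2) and (S2.3) give
$$\partial_y^2F\ge\tfrac12\partial_y^2P_\beta\ge0,\qquad\partial_x^2F\ge c_1|\zeta|^\kappa\partial_x^2V\ge0 .$$
Also $\partial_\zeta^2F\ge0$, because $V\ge0$.

*The region $\lambda_1\le\lambda\le\lambda_2$.* By homogeneity it suffices to consider the compact set where $N=1$. We have
$$\partial_x^2N=(\kappa-1)|x|^{\kappa-2}(N^\kappa-|x|^\kappa)N^{1-2\kappa},\qquad\partial_x^2R\ge\beta\lambda_3(\lambda_3N-x-y)_+^{\beta-1}\partial_x^2N,$$
and likewise in $y$ and $\zeta$. With (S2.4), these give $\partial_x^2R\ge c$, $\partial_y^2R\ge c$, and $\partial_\zeta^2R\ge c|\zeta|^{\kappa-2}$. The first term of $F$ has bounded second derivatives in $x$ and $y$. It depends smoothly on $|\zeta|^\kappa$, so its second derivative in $\zeta$ is $O(|\zeta|^{\kappa-2})$. For large $C_1$ we obtain $\partial_x^2F>0$, $\partial_y^2F>0$, and $\partial_\zeta^2F\ge0$.

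*The region $\lambda\le\lambda_1$.* Here $F=C_1R$. By the preceding formulas, $\partial_x^2F$ and $\partial_y^2F$ are positive if $x,y>0$.

This proves separate convexity and, by compactness, (b). For small $c_0$, we have $\lambda>\lambda_3$ on the set in (a). There $F=P_\beta+c_1|\zeta|^\kappa V$, which gives (a).

The first inequality in (c) holds because $F$ is even and convex in $\zeta$. For the second, reduce to $N=1$ by homogeneity. It is immediate if $|\zeta|\ge1/2$. Otherwise $(x,y)$ is bounded away from zero, and $F$ has a bounded derivative with respect to $|\zeta|^\kappa$. ∎

### S2.3. The model and a correction of low cost

Write $\mathbf x=(x,y,\mathbf z)$ with $\mathbf z\in\mathbb R^{r-2}$. Let $\Phi$ be smooth and supported in $[1,3]$, with $\Phi'\le1$ everywhere and $\Phi'=1$ on $[3/2,2]$. Let $\chi_1$ increase smoothly from $0$ to $1$, with $\chi_1'$ compactly supported in $U$. On $\mathcal I$, define
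$$f(\mathbf x)\propto\exp\{-\Phi(y)\chi_1(x/y-1)\},$$
$$g(\mathbf x)=F(x,y,|\mathbf z|)+H(\mathbf x)-B\sum_{j=1}^rx_j,\qquad H(\mathbf x)=|\mathbf z|^M(1+x^2+y^2).$$
The exponent in $f$ is zero for $y\notin[1,3]$. The large constant $B$ is fixed in Section S2.5.

Since $F$ is $C^2$, even, and convex in $\zeta$, the function $F(x,y,|\mathbf z|)$ is $C^2$ and separately convex. The term $H$ makes every $\partial_j^2g$ positive when $\mathbf z\ne\mathbf 0$. For large $B$, every $\partial_jg$ is negative. Thus A1(iii) and Theorem 2(i) hold.

By mollifying $u\mapsto\max(1,u)$ and evaluating at $|\mathbf z|$, we obtain a smooth convex function $\zeta_1(\mathbf z)\ge\max(1,|\mathbf z|)$ that equals $|\mathbf z|$ for $|\mathbf z|\ge2$. For $0<\delta\le1$, put $\zeta_\delta(\mathbf z)=\delta\zeta_1(\mathbf z/\delta)$ and
$$g_\delta(\mathbf x)=F(x,y,\zeta_\delta(\mathbf z))+H(\mathbf x)-B\sum_{j=1}^rx_j .$$
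This function is separately convex. The family $\{g_\delta\}$ is bounded in $C^2(\mathcal I)$, because $|\nabla\zeta_\delta|\le1$, $|\nabla^2\zeta_\delta|\le C/\zeta_\delta$, and $|\partial_\zeta F|\le C|\zeta|$ on bounded sets. For large $B$, we have $\partial_jg_\delta\le-1$ for all $j$ and $\delta$.

By Lemma S2.1(c),
$$0\le g_\delta-g\le C\delta^\kappa(|x|+|y|+\delta)^{-\gamma}\,\mathbf 1\{|\mathbf z|\le2\delta\}.$$
As $q\gamma>2$, the $q$th power of this bound has integral at most $C\delta^{q\kappa}\delta^{2-q\gamma}\delta^{r-2}$. Hence
$$\|g_\delta-g\|_{\infty,\mathcal I}\le C\delta^\beta,\qquad\|g_\delta-g\|_{q,\mathcal I}\le C\delta^{\kappa(1+\nu)}.\tag{S2.5}$$

Define the compact sets
$$\mathcal Z_1=\{\mathbf x\in\mathcal I:1\le y\le3,\ x/y-1\in\operatorname{supp}\chi_1'\},$$
$$\mathcal Z_2=\{\mathbf x\in\mathcal I:1\le y\le3,\ x/y-1\in\operatorname{supp}\chi_1\}.$$
For $j=1,2$, the derivative $\partial_jf$ vanishes outside $\mathcal Z_j$, and $f$ does not depend on $\mathbf z$. Since $\zeta_\delta\ge\delta$, Lemma S2.1(b) gives
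$$\partial_j^2g_\delta\ge c\delta^\kappa\quad\text{on a fixed neighborhood of }\mathcal Z_j,\qquad j=1,2.\tag{S2.6}$$

Take $\delta^\kappa=C_2h^2$ and apply Lemma S1.2(ii). For $j=1,2$, at points whose cube $\mathbf x+[-2h,2h]^r$ meets $\mathcal Z_j$, we get $\partial_j^2Tg_\delta\ge(cC_2-C)h^2$, where $c$ and $C$ do not depend on $C_2$. At all other points, and everywhere for $j\ge3$, we get $\partial_j^2Tg_\delta=T\partial_j^2g_\delta\ge0$. Also $\partial_jTg_\delta\le-1+O(h^2)$. Thus, for large $C_2$ and all large $n$,
$$(Tg_\delta)^{\mathcal D}\ge0\ \text{ on }\mathcal J,\qquad\|g_\delta-g\|_{q,\mathcal I}\le Ch^{2+2\nu}.\tag{S2.7}$$

### S2.4. Every correction of low cost has a spike

For small $\Delta>0$, let $\ell=\Delta^{2/M}$. For $0<t\le2$, define the $(r-1)$-dimensional box
$$Q_t=\{(x,t,\mathbf z):\ St\le x-t\le(2\xi-S)t,\ \max_i|z_i|\le\ell t\}.$$
Its center is $(t+\xi t,t,\mathbf 0)$. Let $Q_t'$ be its image under the exchange of $x$ and $y$. All these boxes lie in $\mathcal J_1$.

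**Lemma S2.2.** *There is a constant $C_*$, not depending on $B$, with the following property. Fix $C_0\ge0$ and $B_0\ge C_*(C_0+1)$. Let $\bar g=g+e+v$ be separately convex on $\mathcal J_0$, where $e$ and $v$ are continuous and, for $0<t\le2$,*
$$|e-B_0\Delta\Phi'(t)|\le C_0\Delta\ \text{ on }Q_t,\qquad|e|\le C_0\Delta\ \text{ on }Q_t',\tag{S2.8}$$
$$\|v\|_{q,\mathcal J_0}\le\Delta^{1+\nu}\log(1/\Delta).\tag{S2.9}$$
*Then, for each $s\in(q,\infty]$ and all $\Delta$ below a threshold that does not depend on $e$ or $v$,*
$$\|\bar g-g\|_{s,\mathcal J_0}\ge\Delta^{\theta(q,s)+\eta/2}.$$

**Proof.** Constants in this proof do not depend on $B$, $B_0$, or $C_0$. Put
$$u=\bar g-g,\qquad t_1=\Delta^{(\nu-2r/M)/(r/q-\alpha)},\qquad\bar v(t)=\operatorname{av}_{Q_t}|v|+\operatorname{av}_{Q_t'}|v| .$$
Note that $t_1\to0$ as $\Delta\to0$.

*Step 1: the averages of $v$ are small.* The boxes $Q_t$ lie in the parallel hyperplanes $y=t$ and have volume $c\ell^{r-2}t^{r-1}$. The same is true of the $Q_t'$, with $x=t$. Apply Hölder's inequality on each box and then in $t$. Since $\alpha<r/q$, Fubini's theorem and (S2.9) give
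$$\int_{t_1}^2t^{\alpha-1}\bar v(t)\,dt\le C\ell^{-(r-2)/q}\,t_1^{\alpha-r/q}\|v\|_{q,\mathcal J_0}\le C\Delta^{1+4/M}\log(1/\Delta)=o(\Delta).\tag{S2.10}$$
In particular, some $t_0\in[3/2,2]$ has $\bar v(t_0)\le\Delta$.

*Step 2: an upper bound at the centers.* By Lemma S2.1(a), $g-H$ is affine on each $Q_t$ and each $Q_t'$ when $\Delta$ is small. Thus $u+H$ is separately convex on these boxes. On them, $0\le H\le C\ell^M=C\Delta^2$. Lemma S1.1(i), (S2.8), and $\Phi'\le1$ yield
$$u(t+\xi t,t,\mathbf 0)+u(t,t+\xi t,\mathbf 0)\le(B_0+2C_0+1)\Delta+\bar v(t).\tag{S2.11}$$

*Step 3: a lower bound at one diagonal point.* Since $\Phi'(t_0)=1$, the separately convex function $u+H-B_0\Delta$ has mean absolute value at most $(C_0+2)\Delta$ on $Q_{t_0}$. By Lemma S1.1(i), its absolute value is at most $C(C_0+1)\Delta$ on $Q_{t_0}/2$.

By Lemma S2.1(a), the function $x\mapsto u(x,t_0,\mathbf 0)-B_0\Delta$ is convex on $[t_0,t_0+2\xi t_0]$. We have just bounded its absolute value on a subinterval of length $(\xi-S)t_0$. Outside that subinterval, it lies above the line through its values at the two endpoints. Hence
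$$u(t_0,t_0,\mathbf 0)\ge\{B_0-C(C_0+1)\}\Delta.\tag{S2.12}$$

*Step 4: growth along the diagonal.* If $m(x,y)$ is $C^1$ and separately convex, then
$$\frac d{dt}m(t,t)=\partial_xm(t,t)+\partial_ym(t,t)\le\frac{m(t+\xi t,t)+m(t,t+\xi t)-2m(t,t)}{\xi t}.$$
Multiply by $t^\alpha$, use $\alpha=2/\xi$, and integrate. This gives
$$t_1^\alpha m(t_1,t_1)\ge t_0^\alpha m(t_0,t_0)-\frac\alpha2\int_{t_1}^{t_0}t^{\alpha-1}\{m(t+\xi t,t)+m(t,t+\xi t)\}\,dt.\tag{S2.13}$$
By mollification, (S2.13) also holds without differentiability, so it applies to $\bar g(\cdot,\cdot,\mathbf 0)$. It is an equality for $g(\cdot,\cdot,\mathbf 0)$, which is $C^1$ and affine on all the segments used. Subtracting, we find that it holds for $u(\cdot,\cdot,\mathbf 0)$.

Inserting (S2.10)–(S2.12) gives
$$t_1^\alpha u(t_1,t_1,\mathbf 0)\ge t_0^\alpha\{B_0/2-C(C_0+1)\}\Delta-o(\Delta).$$
The right side is at least $\Delta$ if $C_*$ is large enough. Therefore
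$$\|u\|_{\infty,\mathcal J_1}\ge\Delta t_1^{-\alpha}=\Delta^{\theta_*}.\tag{S2.14}$$

*Step 5: other norms.* Suppose that $\|u\|_{s,\mathcal J_0}<\Delta^{\theta(q,s)+\eta/2}$. We have $\theta(q,s)\theta(s,\infty)=\theta(q,\infty)$ and $\theta(s,\infty)\ge2/(r+2)$. Lemma S1.1(ii) then gives
$$\|u\|_{\infty,\mathcal J_1}\le C\Delta^{\theta(q,\infty)+\eta/(r+2)} .$$
For small $\Delta$, this contradicts (S2.14) and (S2.1). ∎

### S2.5. Completion of the proof

Take $\Delta=h^2$ and $e=Tg-g$. We have $\nabla\log f=(0,-\Phi'(t),\mathbf 0)$ on $Q_t$, and $\nabla\log f=\mathbf 0$ on $Q_t'$. Apply Lemma S1.2(i) separately to the linear term of $g$ and to the rest. The rest contributes $O(h^2)$ to $e$, with a constant that does not depend on $B$. The linear term contributes
$$-B\mu_2h^2\sum_j\partial_j\log f+O(Bh^3).$$
Thus (S2.8) holds for large $n$, with $B_0=\mu_2B$ and with $C_0$ not depending on $B$. Fix $B$ large enough for Section S2.3 and for $\mu_2B\ge C_*(C_0+1)$. Then fix $C_2$ as in (S2.7).

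By (S2.1), $\omega_n=o(h^{2+2\nu})$. By (S2.5) and (S2.7), Lemma S1.3 applies with $w_n=g_\delta-g$ and $\tau_n=Ch^{2+2\nu}$. This proves Theorem 2(iii). It also shows that $v=\hat g_q-Tg$ satisfies (S2.9) with probability tending to one, because $L_n=o\{\log(1/\Delta)\}$. Lemma S2.2 with $\bar g=\hat g_q$ proves Theorem 2(ii). ∎

## S3. Proofs of Theorems 3 and 4

**Proof of Theorem 3.** Let $\mathcal J'$ be a box in the interior of $\mathcal J$ that contains $\mathcal J_0$ in its interior. It suffices to show that, under the hypotheses of Lemma S1.3 with $q=2$,
$$\|\hat g_\phi-Tg\|_{2,\mathcal J'}=O_p\{(\log n)^{1/2}\tau_n\}.\tag{S3.1}$$
The proofs of Theorems 1(ii) and 2(ii) then apply with this bound in place of that lemma.

The weights (S1.2) satisfy $\max_i|np_i-1|\to0$. They are therefore positive for large $n$, and $n^{-1}\sum_i\phi(np_i)=O_p(\tau_n^2)$. A minimizer $\hat p$ thus exists with probability tending to one, and it obeys the same bound. By convexity, $\phi(1+u)\ge c\min(u^2,|u|)$.

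Split the vector $(n\hat p_i-1)$ according to whether its entries exceed $1$ in absolute value. The large entries have normalized $l_1$ norm $O_p(\tau_n^2)$, and the others have normalized $l_2$ norm $O_p(\tau_n)$. Applying (S1.3) to each part, and using (S1.1), we can write $\hat g_\phi-Tg=v_1+v_2$ with
$$\|v_1\|_{1,\mathcal J}=O_p\{(\log n)^{1/2}\tau_n^2\},\qquad\|v_2\|_{2,\mathcal J}=O_p(\tau_n).$$
In both applications $\tau_n$ decays polynomially, so $\|\hat g_\phi-g\|_{1,\mathcal J}=o_p(1)$. Lemma S1.1(ii) then gives $|v_1+v_2|\le1$ on $\mathcal J'$ with probability tending to one. On that event, $(v_1+v_2)^2\le2|v_1|+4v_2^2$ on $\mathcal J'$. Integration gives (S3.1). ∎

**Proof of Theorem 4.** (i) Since $g$ satisfies the constraints, $\|\Pi_qm-g\|_{q,\mathcal J}\le3\|m-g\|_{q,\mathcal J}\le C\Delta$. Now apply Lemma S1.1(ii).

(ii) Use the function $g$ of Section S2, omitting the second condition in (S2.1). Let
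$$b(\mathbf x)=C_*\Phi'(y)\chi_1(x/y-1).$$
For $j=1,2$, the derivative $\partial_j^2b$ vanishes outside $\mathcal Z_j$, and $b$ does not depend on $\mathbf z$. By (S2.6), $g_\delta+\Delta b$ satisfies the constraints when $\delta^\kappa$ is a sufficiently large multiple of $\Delta$ and $\Delta$ is small. By (S2.5),
$$\|\Pi_q(g+\Delta b)-g-\Delta b\|_{q,\mathcal J}\le2\|g_\delta-g\|_{q,\mathcal J}\le C\Delta^{1+\nu}.$$
Apply Lemma S2.2 with $e=\Delta b$, $C_0=0$, and $B_0=C_*$.

(iii) For $a<1/(r+4)$ we have $\omega_n\to0$. Thus (S1.1) and Lemma S1.2 give $\|\tilde g-g\|_{\infty,\mathcal J}=O_p(h^2)$, and the upper bound follows from (i).

For the lower bound, replace the second condition in (S2.1) by $a(r+4+4\nu)<1$. Then
$$\|\tilde g-Tg\|_{\infty,\mathcal J}=O_p(h^2\omega_n)=o_p(h^{2+2\nu}).$$
By (S2.7), $Tg_\delta$ satisfies the constraints. Young's inequality gives $\|Tg_\delta-Tg\|_{q,\mathcal J}\le Ch^{2+2\nu}$. Consequently $\|\Pi_q\tilde g-\tilde g\|_{q,\mathcal J}$ and $\|\Pi_q\tilde g-Tg\|_{q,\mathcal J}$ are both $O_p(h^{2+2\nu})$. Lemma S2.2, applied as in Section S2.5 with $v=\Pi_q\tilde g-Tg$, completes the proof. ∎
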